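# Hidden Stages and Scales of Logistic Gradient Descent Trajectories at Large Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao and Jia (2026) showed that logistic gradient descent (GD), started at scale $R$ on separable data and divided by $R$, follows a two-stage polygonal *ideal path* on every fixed parameter window. We determine what this description leaves out, both beyond fixed windows and below the leading order.

First, in dimension $d$ the two stages begin a sequence of up to $d+1$ stages, each exponentially slower than the one before. We construct these stages and approximate GD to within $O(\log R)$, uniformly over all iterations. This gives the exact horizon of validity of the ideal path. It also gives an example in which a point with constant positive ideal margin suffers loss $R+o(R)$, after a number of steps that is a tower of $d-2$ exponentials in $R$, and then recovers.

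Second, for every $N$ we construct $N+1$ samples *in the plane* for which the peak loss of sample $j$, $1\le j\le N$, is the $j$-fold iterated logarithm of $R$, up to a bounded error. No other scales occur: for every separable data set and initial direction, the peak evaluation loss is a finite linear combination of $R$ and its iterated logarithms, up to a bounded error. All results hold for every fixed step size.

## 1. Introduction

A model trained for a long time on a separable task has large weights, and training on a new task inherits that scale. Xiao and Jia (2026) described such training for full-batch logistic GD. When the initial point has scale $R\to\infty$, the trajectory divided by $R$ converges to an ideal path with a correction stage and a margin-growth stage. The peak evaluation loss, divided by $R$, can then be read from the vertices of this path.

Their convergence theorem concerns a fixed window of the path parameter, and their peak formula concerns the leading order. One might expect these restrictions to cost little. The ideal path ends in a ray with the maximum-margin direction, so late training appears settled. The classical expansion of GD in training time has at most $d$ iterated logarithms (Soudry et al. 2018), which suggests that low-dimensional problems have few lower-order scales.

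We show by explicit examples that both expectations fail. For each example, we also prove a general theorem that limits how much further the failure can go.

### 1.1 Contributions

- We extend the ideal path to at most $d+1$ stages. The extension gives an explicit formula for the iterates, with an error uniform in the iteration count and logarithmic in the initial norm (see Sections 2 and 3).
- We give a necessary and sufficient condition for the ideal path to remain valid on growing windows. Either it is valid on the whole half-line, or its horizon is $e^{(\beta_2+o(1))R}$ for an explicit $\beta_2\ge0$ (see Section 3).
- We compute the leading-order peak loss over the entire run. A temporary peak of order $R$ can be invisible on the whole ideal path and delayed by a tower of exponentials (see Section 4.1).
- We determine all possible growth rates of the peak loss on a fixed window. They are $1$, $R$, and the iterated logarithms of $R$. Every iterated logarithm occurs in dimension two, with an ideal path that has only two pieces (see Section 4.2).

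### 1.2 Related Work

**Large initialization and sequential training.** The closest work is Xiao and Jia (2026), whose setting and first two stages we adopt. Their proofs use offsets of size $\log R$ when an ideal velocity needs extreme sample coefficients. We follow the dynamics of these offsets and their effect on later segments. Evron et al. (2023) and Jung et al. (2025) study forgetting across sequences of separable tasks, whereas our peaks occur within one task.

**Iterated logarithms in training time.** For a fixed initial point and a small step size, Soudry et al. (2018) expand GD on degenerate data in iterated logarithms of time. The recursion on support vectors in Section 2.3 is theirs, and Ji and Telgarsky (2019) use a related decomposition. Haiden et al. (2017, 2018) obtain such expansions for gradient flows on quiver representations. We borrow their strategy of solving the equation up to an integrable error.

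In these expansions, the initial point is absorbed into a bounded remainder. At large initialization that remainder has size $R$ and contains all the peaks studied here.

**Stability of polyhedral dynamics.** Our comparison lemma is a continuous-time form of the perceptron boundedness theorem (Block and Levin 1970). Similar bounds for polyhedral systems appear in Krejčí and Vladimirov (2001) and Sharifnassab et al. (2020). We include a short proof, using a Lyapunov function indexed by subspaces in the spirit of Krejčí and Vladimirov.

## 2. Construction of the Extended Path

### 2.1 Logistic GD at large initialization

Fix signed features $z_1,\dots,z_n\in\mathbb R^d$, weights $p_i>0$ summing to one, and any step size $\eta>0$. The features are *strictly separable*: some vector has positive inner product with all of them. The iterates are
$$
w_{k+1}=w_k+\eta\sum_i p_i\,q(z_i^\top w_k)\,z_i,\qquad q(t)=\frac1{1+e^t},\qquad w_0=Ru_0+e_R .
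$$
In asymptotic statements, $u_0$ is fixed, $R\to\infty$, and $\|e_R\|=o(R)$. We write iterated logarithms as
$$
\lambda_0(t)=t,\qquad \lambda_{j+1}(t)=\log(1+\lambda_j(t)),\qquad \lambda=\lambda_1 .
$$
The symbol $\Pi_U$ denotes orthogonal projection onto a subspace $U$.

### 2.2 Stages 1 and 2: The Ideal Path

Let $H(x)=\sum_ip_i[-z_i^\top x]_+$. The *correction flow* solves $\dot y\in-\partial H(y)$ with $y(0)=u_0$. It reaches the cone $\mathcal C=\{H=0\}$ at a finite time $\tau_*$ and stays at $E=y(\tau_*)$.

For a finite strictly separable set $Z$, put $b_Z(x)=\min_{z\in Z}z^\top x$. The *margin flow* of $Z$ moves with the shortest vector in the convex hull of the features attaining this minimum. The ideal path $P$ follows $y$ until $\tau_*$ and then follows the margin flow of $Z_1=\{z_1,\dots,z_n\}$ from $E$.

Let $\kappa_R$ be the first index with $w_k\in\mathcal C$, and put $\tau_R=\eta\kappa_R/R$. Assign step $k$ the duration $\eta/R$ if $k<\kappa_R$, and the duration $(\eta/R)\sum_ip_iq(z_i^\top w_k)$ otherwise. Interpolating the points $w_k/R$ linearly with these durations gives a path $P_R$ on $[0,\infty)$.

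We use three results of Xiao and Jia (2026).

- **(X1)** The correction flow, and the margin flow from any point with nonnegative margins, exist, are unique, and are piecewise linear. Each change of velocity strictly lowers the speed (their Appendix A).
- **(X2)** $P_R\to P$ uniformly on bounded intervals, $\tau_R\to\tau_*$, and $w_{\kappa_R}/R\to E$ (their Section 3).
- **(X3)** For $k\ge\kappa_R$, all margins of $w_k$ are at least $-B_0$, where $B_0$ depends only on the data, weights, and $\eta$ (their Appendix C.3).

### 2.3 Later Stages: Residual Margin Growth

A sample can keep pace with the minimum margin along the final ray of $P$ while contributing nothing to its velocity. Such samples drive the later stages.

Start from $Z_1$ and $E_1=E$. Given a nonempty set $Z_j$ and a point $E_j$, let $v_j^*$ be the shortest vector in $\operatorname{conv}Z_j$. Let $U_j$ be the span of the features that have positive weight in some convex representation of $v_j^*$, and define
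$$
Z_{j+1}=\{\Pi_{U_j^\perp}z:\ z\in Z_j,\ z^\top v_j^*=\|v_j^*\|^2\}\setminus\{0\}.
$$
Let $X_j$ be the margin flow of $Z_j$ from $E_j$. It forms Stage $j+1$, and $E_{j+1}$ is the point where its final ray begins. The *depth* $m$ is the last index with $Z_m\ne\emptyset$.

We parameterize each of these stages by its own minimum margin. Put $\beta_j=b_{Z_j}(E_j)$. Set $D_j(\beta)=0$ for $\beta\le\beta_j$, and otherwise set
$$
D_j(\beta)=X_j(s)-E_j,\qquad\text{where } b_{Z_j}(X_j(s))=\beta .
$$

**Proposition 1 (Geometry of the extended path).** *The construction is well defined and $m\le d$. For $j\le m$, the set $Z_j$ is strictly separable, $\beta_j\ge0$, and $X_j$ ends in a ray with velocity $v_j^*$. The map $D_j$ is piecewise linear and $1/\|v_j^*\|$-Lipschitz, and it is nonzero for $\beta>\beta_j$.*

Almost every separable data set has $m=1$ (Soudry et al. 2018), but discrete features readily give more. Suppose the inputs consist of one perfectly predictive $\pm1$ feature and one one-hot categorical feature. If some category occurs with both labels and another with only one, then $m\ge2$. The features $\mathbf e_1+\dots+\mathbf e_j$, $1\le j\le d$, attain $m=d$, where $\mathbf e_j$ are the coordinate vectors.

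## 3. Convergence Results

### 3.1 Uniform Approximation over All Iterations

Stage $j+1$ advances with the $j$-fold logarithm of GD time. Accordingly, define the *extended path*
$$
\mathcal P_R(t)=y(t/R)+\sum_{j=1}^m D_j\!\left(\frac{\lambda_j(t)}R\right).
$$

**Theorem 2 (Approximation of the entire run).** *There is a constant $C$, depending only on the data, weights, and $\eta$, such that for all $R>0$, $u_0$, and $e_R$,*
$$
\sup_{k\ge0}\|w_k-R\,\mathcal P_R(\eta k)\|\le\|e_R\|+C\log(2+R\|u_0\|).
$$

The approximation depends on $k$ explicitly, so no time parameter has to be computed from the run.

### 3.2 The Horizon of the Ideal Path

**Theorem 3 (Exact horizon).** *If $m=1$, then $\sup_{r\ge0}\|P_R(r)-P(r)\|\to0$. If $m\ge2$, then for any windows $T_R\ge0$,*
$$
\sup_{0\le r\le T_R}\|P_R(r)-P(r)\|\to0
\quad\Longleftrightarrow\quad
\limsup_{R\to\infty}\frac{\log(1+T_R)}R\le\beta_2 .
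$$
*In the latter case, for each $\beta>\beta_2$, the distance from $P_R(e^{\beta R})$ to the whole image of $P$ tends to $\|D_2(\beta)\|>0$.*

The last statement shows that no other choice of time parameter can extend the horizon.

### 3.3 Proof Sketch

We treat correction and margin growth as two cases of one softmax system. Two trajectories of this system remain close for all time, even if their coefficients are distorted by bounded factors. This removes the dependence on the step size and lets us construct convenient approximate solutions.

On an ideal segment with velocity $v$, we then prove the decomposition
$$
w(s)=sv+\Psi(s)+O(1).
$$
Here $\Psi$ is an exponential-loss gradient flow on a separable set orthogonal to $v$. The error is independent of the position and length of the segment.

Applying the decomposition recursively on final rays gives the later stages. Applying it on consecutive finite segments gives the lower-order scales of Section 4.2. Appendices A and B contain the proofs.

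## 4. Path Functionals

For an evaluation feature $a$, write $L_a(w)=\log(1+e^{-a^\top w})$.

### 4.1 Peaks Beyond the Horizon

Let $J$ be the first index with $a^\top v_J^*\ne0$, with $J=m$ if there is none. Let $\mathcal G_J$ be the finite polygon formed by $y$ and the parts of $X_j$ from $E_j$ to $E_{j+1}$ for $j\le J$.

**Corollary 4 (Peak over the entire run).** *If $a^\top v_J^*<0$, then $L_a(w_k)\to\infty$ as $k\to\infty$. Otherwise,*
$$
\frac1R\sup_{k\ge0}L_a(w_k)\longrightarrow\max_{x\in\mathcal G_J}[-a^\top x]_+ .
$$

The entire peak can come from the last stage.

**Theorem 5 (A peak delayed by a tower of exponentials).** *Let $m\ge2$ and $d=m+2$. Take any positive weights, and set*
$$
z_j=\mathbf e_1+\dots+\mathbf e_j\quad(j\le m),\qquad z_{m+1}=z_{m-1}+\mathbf e_{m+1},
$$
$$
u_0=\mathbf e_m+3\mathbf e_{m+1}+\mathbf e_{m+2},\qquad a=-\mathbf e_m+2\mathbf e_{m+1}-4\mathbf e_{m+2}.
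$$
*Then $a^\top P(r)=1$ for every $r\ge0$, and $L_a(w_k)\to0$ as $k\to\infty$. Nevertheless,*
$$
\sup_{k\ge0}L_a(w_k)=R+o(R).
$$
*The first and last iterates with $a^\top w_k<0$ satisfy $\lambda_m(\eta k)=(2+o(1))R$ and $\lambda_m(\eta k)=(4+o(1))R$, respectively.*

Here $u_0$ is the maximum-margin direction of the earlier task $\{a,u_0/22\}$, so the peak is temporary forgetting of a training sample from that task. Its delay is a tower of height $d-2$. Conversely, in any instance, every stage has reached its final ray once $\lambda_d(\eta k)$ exceeds a constant multiple of $R$.

### 4.2 Peaks Below the Leading Order

We return to the fixed window of Xiao and Jia. Fix $S>\tau_*$, and let $N_R$ be the first index whose parameter on $P_R$ is at least $S$. They show that the peak of $L_a$ up to $N_R$ is
$$
R\max_{r\le S}[-a^\top P(r)]_++o(R).
$$
When the coefficient vanishes, the peak can still diverge, and it can do so extremely slowly.

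**Theorem 6 (Every iterated logarithm in the plane).** *Let $N\ge2$ and identify $\mathbb R^2$ with $\mathbb C$. Put $\theta=\pi/(4N)$ and $\zeta=e^{\mathrm i\theta}\cos\theta$. Take the equally weighted features and initial point*
$$
z_0=1,\qquad z_j=\zeta^j-\zeta^{j-1}\quad(1\le j\le N),\qquad w_0=-Re^{\mathrm i\theta}.
$$
*The features are strictly separable, and the ideal path is a segment to the origin followed by a ray. For every $\eta>0$, $S>\tau_*$, and $1\le j\le N$,*
$$
\max_{0\le k\le N_R}L_{z_j}(w_k)=\lambda_j(R)+O(1).
$$
*The same holds for the supremum over all $k$. For $j\ge2$, both $L_{z_j}(w_0)$ and $L_{z_j}(w_{N_R})$ tend to zero.*

The construction makes $z_j$ orthogonal to $z_0+\dots+z_j$. While GD slides toward the origin along the zero-margin ray of $z_j$, that sample needs its full weight to hold its margin at zero. The logistic coefficient is always less than one, so the margin slips by the logarithm of the sliding time.

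GD therefore misses the origin and meets the next ray, at a distance logarithmic in its previous distance. Each turn of this spiral applies one more logarithm.

These are the only scales that can occur. Call a function of $R$ *expandable* if, for some finite list of constants $c_j$, it equals
$$
c_0R+c_1\lambda_1(R)+\dots+c_\nu\lambda_\nu(R)+O(1).
$$
A vector is expandable if its coordinates are.

**Theorem 7 (Complete expansion of the peak).** *Let $L_{\rm ev}$ be a finite weighted average of losses $L_a$. Suppose that $e_R$ is expandable, for example $e_R=0$. For all strictly separable data, $\eta>0$, and $S>\tau_*$, the quantities*
$$
\kappa_R,\qquad w_{\kappa_R},\qquad \max_{0\le k\le N_R}L_{\rm ev}(w_k)
$$
*are expandable. In particular, the peak is either bounded or asymptotic to $c\lambda_j(R)$ for some $c>0$ and $j\ge0$.*

By the expansion of Soudry et al. (2018), the hypothesis covers initial points obtained by $T$ small GD steps on an earlier separable task, with $R=\log T$. Dimension two is the least possible in Theorem 6, since for $d=1$ and $e_R=0$ the expansion is $c_0R+O(1)$ (Appendix C.2).

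## 5. Conclusion

The ideal path is valid either for all time or up to an explicit exponential horizon. Beyond that horizon, up to $d-1$ further stages can change losses by order $R$. Within a fixed window, the peak loss has a finite expansion in iterated logarithms, but no bound on its depth in terms of the dimension is possible.

Both examples rely on exact ties among the features, and our constants depend on the data. The behavior of nearly tied data, with the perturbation shrinking as $R$ grows, remains open.

## Appendix A. Geometry of the Extended Path

The positive constants $c$ and $C$ may change from line to line. In Appendices A and B.1–B.3, they do not depend on initial points or durations.

### A.1 Block systems and residual sets

A *block system* consists of finitely many finite nonempty sets $B_i\subset\mathbb R^d$ with weights $p_i>0$. Put
$$
h(x)=\sum_ip_i\min_{z\in B_i}z^\top x .
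$$
An element of $B_i$ is *active* at $x$ if it attains this minimum. A *representation* of $v$ is a choice of probability vectors $\alpha_i$ on the $B_i$ with
$$
v=\sum_ip_i\sum_{z\in B_i}\alpha_{iz}z .
$$
Let $v(x)$ be the shortest vector with a representation using only elements active at $x$. Its finitely many values are the *ideal velocities*.

We use two kinds of system.

- The *correction system* has $B_i=\{0,z_i\}$ and $h=-H$.
- The *margin system* of a strictly separable set $Z$ has the single block $Z$, with weight one, and $h=b_Z$.

Their *ideal flows* $\dot X=v(X)$ are the correction flow and the margin flow.

Fix an ideal velocity $v$. Let $F_i\subseteq B_i$ consist of the elements with positive weight in some representation of $v$. By averaging, choose a representation $\pi$ whose supports are exactly the $F_i$. Fix $f_i\in F_i$, and put
$$
V=\operatorname{span}\bigcup_i\{z-f_i:z\in F_i\}.
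$$
For $z\in B_i$, call $(z-f_i)^\top x$ its *gap* at $x$ and $(z-f_i)^\top v$ its *slope*.

Say that $x$ *supports* $v$ if $v^\top x=h(x)$. Using $\pi$, this holds exactly when every element of every $F_i$ is active. Equivalently, all gaps are nonnegative and $x\perp V$.

An element $z\in B_i\setminus F_i$ with slope zero is *neutral*, and its *residual* is $\Pi_{V^\perp}(z-f_i)$. Let $Z_v$ be the set of residuals. Every vector of $V$ can be produced by changing weights on the sets $F_i$ while preserving each block total. Consequently:

$(*)$ The residual of a neutral $z\in B_i$ is produced by adding $1/p_i$ to the weight of $z$ and making a fixed change of weights on the sets $F_l$, with all block totals preserved.

**Lemma 8 (Ideal velocities).**

1. *If $v(x)=v$, then $x$ supports $v$. Moreover, $v\perp V$.*
2. *Suppose $x$ supports $v$. If no active element has negative slope, then $v(x)=v$. Otherwise $\|v(x)\|<\|v\|$.*
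3. *The set $Z_v$ is orthogonal to $V$ and to $v$, and is empty or strictly separable. Its margins are nonnegative at every point supporting $v$.*
4. *An ideal flow from $x$ has at most $C$ segments and reaches the velocity $v^*=v(0)$ by time $C\|x\|$. No element has negative slope for $v^*$.*

*Proof.* (1) A representation by active elements gives $v^\top x=h(x)$. All elements of the $F_i$ are then active, so small perturbations of $v$ in either direction along $V$ are feasible. Minimality gives $v\perp V$.

(2) The vector $v$ is feasible at $x$. If $u$ has representation $\alpha$, then $v^\top(u-v)$ is the sum of the slopes weighted by $p_i\alpha_{iz}$. The claim is the optimality condition for a projection.

(3) Orthogonality follows from (1) and the definition. Suppose a convex combination of residuals vanished. By $(*)$, a small change of $\pi$ would give a representation of $v$ with positive weight on a neutral element, contradicting the definition of the $F_i$. Thus $0\notin\operatorname{conv}Z_v$, which gives strict separability. At a point $x\perp V$, the margin of a residual equals the gap of its neutral element.

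(4) The number of segments is bounded by (X1), since there are finitely many ideal velocities. We have
$$
0\le v^{*\top}x-h(x)\le C\|x\|.
$$
Along a segment with velocity $v$, part (1) shows that $h$ grows at rate $\|v\|^2$. If $v\ne v^*$, the displayed quantity therefore decreases at rate at least $\|v\|(\|v\|-\|v^*\|)\ge c$. Finally, all elements are active at $0$, so (2) gives the last claim. $\square$

*Proof of Proposition 1.* In the margin system of $Z_j$ with $v=v_j^*$, we have $U_j=V\oplus\mathbb Rv$. The residual of a neutral $z$ is therefore $\Pi_{U_j^\perp}z$, and $Z_{j+1}=Z_v$. Lemma 8 gives separability, the final ray, and nonnegative $Z_{j+1}$-margins at $E_{j+1}$.

In any margin system, every residual set $Z_v$ lies in $\operatorname{span}Z\cap v^\perp$, with $0\ne v\in\operatorname{span}Z$. Thus the rank drops at each step, and $m\le d$.

On a segment with velocity $v$, the minimum margin grows at rate $\|v\|^2$. Hence $D_j$ has derivative $v/\|v\|^2$ there, of norm at most $1/\|v_j^*\|$. It is nonzero once the minimum margin exceeds $\beta_j$. $\square$

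### A.2 The exponential flow

For a strictly separable set $Z$ and a point $x$ with $b_Z(x)\ge0$, let $\Psi_Z(t;x)$ solve
$$
\dot\Psi=\sum_{z\in Z}e^{-z^\top\Psi}z,\qquad \Psi(0)=x .
$$
Set $\Psi_\emptyset(t;x)=x$.

The function $G=\sum_ze^{-z^\top\Psi}$ is nonincreasing, so the flow is global. By separability, $(1/G)'=\|\dot\Psi\|^2/G^2$ lies between two positive constants. Since $e^{-b_Z(\Psi)}\le G\le|Z|e^{-b_Z(\Psi)}$, we obtain
$$
b_Z(\Psi(t))=\max\{b_Z(x),\lambda(t)\}+O(1),\qquad G(t)\le\frac C{1+t}. \tag{1}
$$
Integrating $\|\dot\Psi\|\le CG$ gives
$$
\|\Psi(t)-\Psi(t')\|\le C|\lambda(t)-\lambda(t')|\le C\lambda(|t-t'|). \tag{2}
$$
Write $\Phi_Z(s;x)$ for the same curve in the time $s=\int_0^tG$, which ranges over $[0,\infty)$.

## Appendix B. Proof of Path Convergence

### B.1 Comparison of trajectories

A *$K$-trajectory* of a block system is a locally Lipschitz path satisfying, almost everywhere,
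$$
\dot w=\sum_ip_i\sum_{z\in B_i}\alpha_{iz}(t)z+\varepsilon(t),\qquad\int\|\varepsilon(t)\|\,dt\le K,
$$
where the $\alpha_i(t)$ are positive probability vectors with
$$
\left|\log\frac{\alpha_{iz}}{\alpha_{iz'}}+(z-z')^\top w\right|\le K\qquad(z,z'\in B_i).
$$
Restrictions and time shifts preserve this property. The displacement over time $u$ is at most $Cu+K$. We use three examples, each with $K$ independent of the initial point.

- The linear interpolation $W$ of GD, with $W(\eta k)=w_k$, is a $K$-trajectory of the correction system. Indeed, $q(t)/(1-q(t))=e^{-t}$, and steps have bounded length.
- The curve $\Phi_Z$ is a $0$-trajectory of the margin system of $Z$.
- The post-entry path $W^+(s)=RP_R(\tau_R+s/R)$ is a $K$-trajectory of the margin system of $Z_1$. Its weights are proportional to $p_iq(z_i^\top w_k)$, added over repeated features. By (X3), these are within constant factors of $e^{-z_i^\top w_k}$.

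**Lemma 9 (Comparison).** *Two $K$-trajectories of the same system satisfy*
$$
\|w(t)-\widetilde w(t)\|\le\|w(0)-\widetilde w(0)\|+C
$$
*throughout their common interval, where $C$ depends only on the system and $K$.*

*Proof.* Put $g=w-\widetilde w$. Within each block,
$$
\sum_z(\alpha_z-\widetilde\alpha_z)z=\sum_{z,z'}[\alpha_z\widetilde\alpha_{z'}-\alpha_{z'}\widetilde\alpha_z]_+(z-z').
$$
A positive coefficient on the right implies $(z-z')^\top g\le2K$. Let $Y$ be the finite set of differences within blocks. Then $\dot g-\varepsilon+\widetilde\varepsilon$ is a nonnegative combination of vectors $\xi\in Y$ with $\xi^\top g\le2K$.

Let $U$ range over the spans of subsets of $Y$. Choose $M\ge\max_{\xi\in Y}\|\xi\|$ and $\delta>0$ such that $\|\Pi_{U^\perp}\xi\|\ge\delta$ whenever $\xi\in Y\setminus U$. Define
$$
A_0=1,\qquad A_{r+1}=A_r+\delta^{-2}\bigl(2K+1+M\sqrt{A_r}\bigr)^2,
$$
$$
\mathcal N(g)=\max_U\bigl(\|\Pi_{U^\perp}g\|^2+A_{\dim U}\bigr)^{1/2}.
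$$

Suppose $U$, of dimension $r$, attains the maximum. Comparison with $\{0\}$ gives $\|\Pi_Ug\|\le\sqrt{A_r}$. For $\xi\in Y\setminus U$, comparison with $U+\mathbb R\xi$ gives
$$
|\xi^\top\Pi_{U^\perp}g|\ge\delta\sqrt{A_{r+1}-A_r}=2K+1+M\sqrt{A_r}.
$$
If also $\xi^\top g\le2K$, then $\xi^\top\Pi_{U^\perp}g\le2K+M\sqrt{A_r}$, so this inner product is negative. For $\xi\in U$, it is zero.

At almost every time, the derivative of $\mathcal N(g(t))$ equals that of a maximizing term. It is therefore at most $\|\varepsilon\|+\|\widetilde\varepsilon\|$. Integrate and use $\|g\|\le\mathcal N(g)\le\|g\|+\sqrt{A_d}$. $\square$

### B.2 Decomposition along a segment

**Lemma 10 (Linear motion and residual flow).** *Let $x$ support an ideal velocity $v$, and put*
$$
\widetilde w(s)=sv+\Psi_{Z_v}(s;x).
$$
*Let $\ell\ge0$ be such that every element of negative slope has gap at least $-K$ at $\widetilde w(\ell)$. Then, for $0\le s\le\ell$:*

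*(a) All gaps at $\widetilde w(s)$ are at least $-C$, we have $\widetilde w(s)\perp V$, and*
$$
h(\widetilde w(s))=h(x)+s\|v\|^2+O(1).
$$
*(b) Every $K$-trajectory satisfies $\|w(s)-\widetilde w(s)\|\le\|w(0)-x\|+C$.*

*The constants depend only on the system and $K$.*

*Proof.* Write $\Psi=\Psi_{Z_v}(\cdot\,;x)$. By Lemma 8, the estimates (1) and (2) apply, and $x$, $v$, and $Z_v$ are orthogonal to $V$. Thus the gaps on each $F_i$ vanish. The gap of a neutral element equals the margin of its residual at $\Psi(s)$, which is at least $-C$ by (1).

For the other elements, apply (2) on $[0,s]$ or on $[s,\ell]$. This gives
$$
\text{gap}\ge
\begin{cases}
cs-C&\text{for positive slopes},\\
c(\ell-s)-C&\text{for negative slopes}.
\end{cases}\tag{3}
$$
Hence $0\le v^\top\widetilde w-h(\widetilde w)\le C$. Since $v^\top\widetilde w(s)=h(x)+s\|v\|^2$, part (a) follows.

For (b), let $\widehat w(s)=sv+\Psi(\epsilon s)$, with a small constant $\epsilon\in(0,1)$. By (2), this path stays within $C\log(1/\epsilon)$ of $\widetilde w$. Its velocity is
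$$
v+\epsilon\sum_{\xi\in Z_v}e^{-\xi^\top\Psi(\epsilon s)}\xi .
$$
Divide each term equally among the neutral elements with residual $\xi$, and modify $\pi$ according to $(*)$.

Since $G\le C$, we can fix $\epsilon$, depending only on the system, so that the weights on $F_i$ remain at least half their values in $\pi$. This gives a representation of $\dot{\widehat w}$. Each neutral element, and each element of $F_i$, has weight within a constant factor of $e^{-\text{gap}}$, with gaps measured at $\widehat w$.

Give every remaining element the weight $e^{-\text{gap}}$, and renormalize each block. By (3), the normalizing factors are bounded, and the represented vector changes by
$$
O\bigl(e^{-cs}+e^{-c(\ell-s)}\bigr).
$$
The integral of this error is bounded independently of $\ell$. Thus $\widehat w$ is a $K'$-trajectory, where $K'$ depends only on the system and $K$. Lemma 9 proves (b). $\square$

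### B.3 Proof of Theorem 2

*Proof.* By Lemma 9, we may assume $e_R=0$. Since ideal flows are positively homogeneous, we may then take $R=1$ and $u_0=w_0$. Put $\Delta=\log(2+\|w_0\|)$. Lemma 8(4) gives $\|E_j\|\le C\|w_0\|$ for all $j$.

**Tracking one ideal flow.** Let $w$ be a $K$-trajectory and $X$ the ideal flow from the same point, of norm at most $C\|w_0\|$. A finite segment of $X$ has duration $\ell_0\le C\|w_0\|$. During this time, its residual flow moves by $O(\Delta)$.

Lemma 10 therefore applies with $\ell=[\ell_0-C'\Delta]_+$ for a sufficiently large $C'$. Over the remaining time, both paths move by $O(\Delta)$. Each finite segment thus adds $O(\Delta)$ to $\|w-X\|$, and there are boundedly many segments.

Suppose the final ray begins at time $s_f$ and position $x_f$. There are no negative slopes on this ray, so Lemma 10 applies for every $\ell$. Hence, for all $s\ge0$,
$$
\begin{aligned}
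w(s)&=X(s)+\Psi_{Z_{v^*}}([s-s_f]_+;x_f)-x_f+O(\Delta),\\
h(w(s))&=h(X(s))+O(\Delta).
\end{aligned}\tag{4}
$$

**Recursion over the stages.** We prove, by downward induction on $j$, that
$$
\Psi_{Z_j}(t;E_j)=E_j+\sum_{l=j}^mD_l(\lambda_{l-j+1}(t))+O(\Delta)\qquad(t\ge0). \tag{5}
$$
This is trivial for $j=m+1$. For $j\le m$, let $s$ be the time on $\Phi_{Z_j}(\cdot\,;E_j)$ corresponding to $t$. Equations (1) and (4) give
$$
b_{Z_j}(X_j(s))=\max\{\beta_j,\lambda(t)\}+O(\Delta).
$$
Because $D_j$ is Lipschitz, $X_j(s)=E_j+D_j(\lambda(t))+O(\Delta)$.

The quantity $b_{Z_j}(X_j(s))-\beta_j$ lies between $cs$ and $Cs$. Also, $\beta_j$, $s_f$, and $\Delta$ are at most $Ce^\Delta$. Each of $[s-s_f]_+$ and $\lambda(t)$ is therefore at most $C$ times the other plus $Ce^\Delta$. Taking logarithms,
$$
\lambda([s-s_f]_+)=\lambda_2(t)+O(\Delta).
$$
By (2), the residual flow in (4) equals $\Psi_{Z_{j+1}}(\lambda(t);E_{j+1})+O(\Delta)$. The induction hypothesis proves (5).

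**Application to GD.** In the correction system, $v^*=0$. Strict separability forces $F_i=\{0\}$, so its residual set is $Z_1$. Equation (4) for $W$ reads
$$
W(t)=y(t)+\Psi_{Z_1}([t-\tau_*]_+;E)-E+O(\Delta).
$$
By (2), replacing $[t-\tau_*]_+$ with $t$ costs $O(\Delta)$. Now apply (5) with $j=1$. $\square$

### B.4 Proof of Theorem 3

*Proof.* We first show that, uniformly in $r\ge0$,
$$
P_R(r)=P(r)+\sum_{j=2}^mD_j\!\left(\frac{\lambda_{j-1}(r)}R\right)+o(1). \tag{6}
$$
For $r\le\tau_*+1$, this follows from (X2).

For larger $r$, put $s=R(r-\tau_R)$. By Lemma 9 and (X2), $W^+(s)$ is uniformly within $o(R)$ of $\Phi_{Z_1}(s;RE)$. Apply (4) to the latter curve and (5) to its residual flow, both scaled by $R$. Since $s_f=O(R)$, we have $\lambda([s-s_f]_+)=\lambda(r)+O(\log R)$. Since $X_1$ is Lipschitz and $\tau_R\to\tau_*$, equation (6) follows.

If $m=1$, the sum in (6) is empty. Suppose $m\ge2$. Wherever $\lambda(r)/R$ is bounded, the terms with $j\ge3$ are uniformly $o(1)$. The map $D_2$ is continuous and vanishes exactly for $\beta\le\beta_2$. This proves sufficiency. For necessity, evaluate (6) at $r=e^{\beta R}$, with $\beta$ strictly between $\beta_2$ and the limit superior.

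At this value of $r$, the point $P(r)$ tends to infinity along the final ray of $P$. The displacement $D_2(\beta)$ is orthogonal to that ray, which proves the last claim. $\square$

## Appendix C. Proofs for Path Functionals

### C.1 Proof of Corollary 4

*Proof.* By Theorem 2 and the bound $0\le L_a(w)-[-a^\top w]_+\le\log2$, it suffices to study $a^\top\mathcal P_R(t)$. Choose $A\ge\tau_*$ beyond which every $D_j$ follows its final ray. For $j<J$ and $\beta\ge A$, we have
$$
a^\top D_j(\beta)=a^\top(E_{j+1}-E_j).
$$
If $a^\top v_J^*<0$, term $J$ dominates as $t\to\infty$, and the margin tends to $-\infty$.

Otherwise, divide the time axis at the times where $\lambda_j(t)=AR$, for $0\le j\le J$. On the first interval, the margin is $a^\top y(t/R)+o(1)$. On the interval ending at $\lambda_j(t)=AR$, with $j\ge1$, the earlier contributions to the margin are constant and the later ones are $O(R^{-1}\log R)$. The margin is therefore
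$$
a^\top(E_j+D_j(\beta))+o(1),\qquad \beta=\lambda_j(t)/R\in[o(1),A].
$$
These values cover the margins on $\mathcal G_J$, together with parts of final rays along which the margin is nondecreasing.

After the last division, write $\lambda_J(t)=AR+u$. If $J=m$, the margin is nondecreasing. If $J<m$, term $J$ gains $cu/R$, while the later terms have size at most $C(\lambda(AR)+\lambda(u))/R$. The margin thus falls by at most $o(1)$. $\square$

### C.2 Proof of Theorem 7

Let $\mathcal L$ be the real span of the functions $\lambda_j(R)$, $j\ge0$. All comparisons below are for sufficiently large $R$.

Every nonzero element of $\mathcal L$ tends to $+\infty$ or $-\infty$. Hence $\mathcal L$ is totally ordered, its bounded elements are zero, and its elements that are bounded below are nonnegative. Expandable functions are closed under linear combinations and finite maxima. If $f\ge0$ is expandable, then so is $\lambda(f)$: it is bounded, or it equals $\lambda_{j+1}(R)+O(1)$ when $f$ has leading term $c\lambda_j(R)$.

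Call an empty or strictly separable set $Z$ *tame* if the following holds. For every $x\in\mathcal L^d$ with nonnegative $Z$-margins, every nonnegative $t\in\mathcal L$, and every fixed $a$, both
$$
\Psi_Z(t;x)\qquad\text{and}\qquad\max_{0\le t'\le t}a^\top\Psi_Z(t';x)
$$
are expandable.

**Lemma 11 (Finitely many pieces).** *Suppose all residual sets of a system are tame. Let $w=w_R$ be $K$-trajectories on $[0,\infty)$, with $K$ fixed and $w(0)$ expandable.*

*Then there are times $0=s_0\le\dots\le s_\nu$ in $\mathcal L$ and points $x_l\in\mathcal L^d$ with the following properties. The velocities $v_l=v(x_l)$ do not depend on $R$, have strictly decreasing norms, and end with $v_\nu=v^*$. With $s_{\nu+1}=\infty$, uniformly for $s_l\le s\le s_{l+1}$,*
$$
w(s)=(s-s_l)v_l+\Psi_{Z_{v_l}}(s-s_l;x_l)+O(1). \tag{7}
$$
*For every expandable $s\ge0$ and fixed $a$, both $w(s)$ and $\max_{[0,s]}a^\top w$ are expandable.*

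*Proof.* Suppose $w(s_l)=x_l+O(1)$ with $x_l\in\mathcal L^d$, as holds for $l=0$. The active sets at $x_l$ are eventually constant, and so is $v=v(x_l)$. If no element has negative slope, then Lemma 8(2) at the origin gives $v=v^*$, and Lemma 10 gives the last piece.

Otherwise, let $\ell(x)$ be the minimum of $\text{gap}/|\text{slope}|$ at $x$ over the elements of negative slope. This function is Lipschitz and maps $\mathcal L^d$ into $\mathcal L$. These elements are inactive at $x_l$, so $\ell_0=\ell(x_l)$ is positive and tends to infinity.

By tameness, there is $x'\in\mathcal L^d$ with $\Psi_{Z_v}(\ell_0;x_l)=x'+O(1)$. By (2),
$$
\ell_1:=\ell(x')=\ell_0+O(\lambda(\ell_0)).
$$
Thus $\ell_1/\ell_0\to1$, and (2) also gives $\Psi_{Z_v}(\ell_1;x_l)=x'+O(1)$. Put
$$
s_{l+1}=s_l+\ell_1,\qquad x_{l+1}=x'+\ell_1v .
$$
At $x_{l+1}$, all gaps of negative slope are nonnegative, and one is zero. After enlarging $K$ by a constant, Lemma 10 applies on $[0,\ell_1]$. It proves (7) on this piece and gives $w(s_{l+1})=x_{l+1}+O(1)$.

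By Lemma 10(a), all gaps at $x_{l+1}$ are bounded below, and $\Pi_Vx_{l+1}$ is bounded. Since $x_{l+1}\in\mathcal L^d$, the gaps are nonnegative and the projection is zero. Therefore $x_{l+1}$ supports $v$ and has an active element of negative slope. Lemma 8(2) gives $\|v(x_{l+1})\|<\|v\|$. There are finitely many ideal velocities, so the construction terminates.

For the last claim, change $s$ by $O(1)$ so that $s\in\mathcal L$. It then lies in a fixed piece, and $w(s)$ is expandable by (7) and tameness. Consider each piece up to $s$, truncating the last one at $s$. If $a^\top v_l\ne0$, then (2) shows that the maximum over the piece is attained at an endpoint, up to $O(1)$. If $a^\top v_l=0$, the maximum is expandable by tameness. $\square$

In the setting of Lemma 11, let $\sigma$ be the continuous function with $\sigma(0)=h(x_0)$ and slope $\|v_l\|^2$ on piece $l$. Lemma 10(a) gives
$$
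h(w(s))=\sigma(s)+O(1). \tag{8}
$$

*Proof of Theorem 7.*

**Every separable set is tame.** We use induction on the rank. The empty set is tame. For nonempty $Z$, all residual sets of its margin system have smaller rank. Hence Lemma 11 applies to $\Phi_Z(\cdot\,;x)$.

Here all slopes of $\sigma$ are fixed and positive. By (1) and (8), time $t$ on $\Psi_Z$ corresponds to time
$$
s=\sigma^{-1}\bigl(\max\{b_Z(x),\lambda(t)\}\bigr)+O(1)
$$
on $\Phi_Z$. This is expandable, because $\sigma^{-1}$ is piecewise linear with fixed slopes and with breakpoints and values at breakpoints in $\mathcal L$. The last claim of Lemma 11 shows that $Z$ is tame.

**Before entry.** Apply Lemma 11 to $W$. Here $v_\nu=0$ and $h(x_\nu)=0$. For $t\le s_\nu$, equation (8) gives
$$
H(W(t))\ge c(s_\nu-t)-O(1).
$$
For $t\ge s_\nu$, equations (7) and (1) show that every margin is at least $\lambda(t-s_\nu)-O(1)$. Together these bounds give $\eta\kappa_R=s_\nu+O(1)$. Thus $\kappa_R$, $w_{\kappa_R}$, and the maximum of each linear form before entry are expandable.

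**After entry.** Apply Lemma 11 to $W^+$, whose initial point is now known to be expandable. Iterate $N_R$ occurs at time $RS-\eta\kappa_R+O(1)$ on this path. The maximum of each linear form up to $N_R$ is therefore expandable.

Finally, $L_{\rm ev}$ is within $\log2$ of a finite weighted average of functions $[-a^\top w]_+$. That average is a maximum of finitely many linear forms, which completes the proof. $\square$

If $d=1$, every nonzero velocity has an empty residual set. For $e_R=0$, the times and points used above are then multiples of $R$, so the peak is $c_0R+O(1)$.

## Appendix D. Analytic Examples

### D.1 The delayed peak in Theorem 5

*Proof.* All features have first coordinate one, so they are strictly separable. Also $u_0\in\mathcal C$, so $y\equiv u_0$.

We claim that, for $j\le m$, we have $E_j=u_0$ and $Z_j$ consists of $z_j,\dots,z_{m+1}$ with their first $j-1$ coordinates set to zero. Suppose this holds for some $j<m$. The set $Z_j$ contains $\mathbf e_j$. Every other element equals $\mathbf e_j$ plus a nonzero nonnegative vector orthogonal to $\mathbf e_j$.

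Thus $v_j^*=\mathbf e_j$, its only representation uses $\mathbf e_j$ itself, and all other elements are neutral. Since $\mathbf e_j$ is active at $u_0$ with margin zero, the final ray starts immediately. This proves the claim for $j+1$ and gives $D_j(\beta)=\beta\mathbf e_j$. In particular, $P(r)=u_0+r\mathbf e_1$ and $a^\top P(r)=1$.

At the last level, $Z_m=\{\mathbf e_m,\mathbf e_{m+1}\}$, with initial margins $1$ and $3$. Its margin flow raises the first margin to $3$ and then raises both together. Hence $Z_{m+1}=\emptyset$ and
$$
D_m(\beta)=[\beta-1]_+\mathbf e_m+[\beta-3]_+\mathbf e_{m+1}.
$$
Theorem 2 gives, uniformly in $k$,
$$
a^\top w_k=R\,\varphi\!\left(\frac{\lambda_m(\eta k)}R\right)+O\bigl(\|e_R\|+\log(2+R)\bigr),
$$
where $\varphi(\beta)=1-[\beta-1]_++2[\beta-3]_+$.

The function $\varphi$ is negative on $(2,4)$ and positive outside $[2,4]$. It has minimum $-1$ at $3$ and tends to infinity. Its argument increases by at most $\eta/R$ per step. All claims follow. $\square$

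### D.2 The spiral in Theorem 6

*Proof.* Since $\zeta^{-1}=1-\mathrm i\tan\theta$, we have
$$
z_j=\mathrm i\tan\theta\,\zeta^j\qquad(1\le j\le N).
$$
All features have arguments in $[0,3\pi/4]$, so they are strictly separable. With $p=1/(N+1)$, define
$$
v_j=p(z_0+\dots+z_j)=p\zeta^j\quad(0\le j\le N),\qquad v_{N+1}=\mathrm i\operatorname{Im}v_N .
$$
Comparing arguments shows that
$$
\operatorname{sign}(z_l^\top v_j)=\operatorname{sign}(j-l)\qquad(0\le l\le N,\ 1\le j\le N+1), \tag{9}
$$
with the single exception $z_0^\top v_{N+1}=0$. Call $\{-\rho v_j:\rho>0\}$ *ray $j$*.

**Velocities on the rays.** Let $1\le j\le N$. On ray $j$, the margins of $z_0,\dots,z_{j-1}$ are negative, that of $z_j$ is zero, and the others are positive. The feasible velocities form the segment $[v_{j-1},v_j]$. Since $z_j\perp v_j$, its shortest vector is $v_j$.

Every representation of $v_j$ uses only elements active on this ray, so the representation is unique. Thus $F_l=\{z_l\}$ for $l\le j$, $F_l=\{0\}$ for $l>j$, and $V=\{0\}$. By (9), the only neutral element is $0\in B_j$, and $Z_{v_j}=\{-z_j\}$.

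On ray $N+1$, the margin of $z_0$ is zero and all others are negative. The feasible velocities are $v_N-tp$ for $0\le t\le1$. Since $0<\operatorname{Re}v_N<p$, the shortest is $v_{N+1}$, attained at an interior value of $t$. Hence $F_0=B_0$, and (9) shows that there are no neutral elements.

The point $u_0=-e^{\mathrm i\theta}$ lies on ray 1. The ideal path therefore runs straight to the origin, which it reaches at $\tau_*=1/\|v_1\|$. It then leaves along the maximum-margin ray.

**One turn of the spiral.** Suppose $W$ is within $O(1)$ of $-\rho_jv_j$ at some time, where $j\le N$ and $\rho_j\to\infty$. The residual flow has one feature and can be solved explicitly. The path of Lemma 10 is
$$
\widetilde w(s)=-(\rho_j-s)v_j-\lambda(\|z_j\|^2s)\frac{z_j}{\|z_j\|^2}. \tag{10}
$$
The direction of $z_j$ is that of $v_j$ rotated counterclockwise by $\pi/2$. The direction of $v_{j+1}$ lies strictly between them. Hence there are constants $c_j,c_j'>0$ with
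$$
c_jv_j+\frac{z_j}{\|z_j\|^2}=c_j'v_{j+1}.
$$
Put $\ell_j=\rho_j-c_j\lambda(\rho_j)$ and $\rho_{j+1}=c_j'\lambda(\rho_j)$. Then (10) gives
$$
\widetilde w(\ell_j)=-\rho_{j+1}v_{j+1}+O(1).
$$
On ray $j+1$, the margins of $z_0,\dots,z_j$ are nonpositive and the others are nonnegative. All gaps for $v_j$ are therefore at least $-O(1)$ at $\widetilde w(\ell_j)$. Lemma 10 shows that $W$ follows (10) to within $O(1)$ for time $\ell_j$. Call this *piece $j$*.

**The whole trajectory.** Start with $\rho_1=R/\|v_1\|$. By induction,
$$
\lambda(\rho_j)=\lambda_j(R)+O(1)\qquad(1\le j\le N),
$$
and GD passes through pieces $1,\dots,N$. On ray $N+1$ the residual set is empty. By Lemma 10, GD then moves in a straight line to the origin, up to $O(1)$. Call this piece $N+1$. A final application of Lemma 10, with $v=0$ and $x=0$, shows that all margins are at least $-O(1)$ afterwards.

**The margin of sample $j$.** On the pieces before piece $j$, this margin is a gap. It is at least $-O(1)$ by Lemma 10(a).

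On piece $j$, equation (10) shows that it equals $-\lambda(s)+O(1)$. It ends at $-\lambda_j(R)+O(1)$.

On each later finite piece $l$, we have $z_j^\top v_l>0$. By (2), the margin falls at most $O(1)$ below its value at the start of that piece. Consequently,
$$
\inf_{k\ge0}z_j^\top w_k=-\lambda_j(R)+O(1).
$$

This value is reached, up to $O(1)$, by GD time $\sum_l\rho_l=R\tau_*+O(\log R)$. Each step has duration at most $\eta/R$ on $P_R$, so $\eta N_R\ge SR$. The value is therefore reached before $N_R$ for large $R$. Since $L_{z_j}(w)=[-z_j^\top w]_++O(1)$, both peak formulas follow.

For $j\ge2$, equation (9) gives $z_j^\top u_0>0$. Also $w_{N_R}/R\to P(S)$, where all training margins are positive. Both endpoint losses therefore tend to zero. $\square$
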